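# Bang–bang extremals with a double switching time: how smooth can the maximized flow be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an analytic control-affine system in dimension $n$, we consider a double switch at which the strong bang-bang Legendre condition holds and the two switching vector fields are independent. We determine the exact differentiability class of the maximized flow across the switch. There is an absolute constant $C$ such that a flow of class $C^{Cn}$ is analytic, while for every $n\ge3$ the flow can be $C^{2n-2}$ without being $C^{2n-1}$. The flow is analytic exactly when the two inputs can be given independent clocks. Examples in each dimension $n\ge5$ show that this does not force the inputs to be decoupled.

## 1. Introduction

On a real analytic manifold $M$ of dimension $n$, with analytic vector fields $f_0,\dots,f_m$, take the Mayer problem

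$$
\begin{aligned}
&\text{minimize } c_0(\xi(0))+c_f(\xi(T)),\\
&\dot\xi=f_0(\xi)+\sum_{l=1}^m u_lf_l(\xi),\qquad u\in[-1,1]^m,\qquad \xi(0)\in N_0,\quad \xi(T)\in N_f .
\end{aligned}
$$

Our purpose is to find how smoothly extremals depend on their initial covector near a bang-bang extremal with a *double switching time*, that is, a time at which exactly two control components change sign. This dependence, the *maximized flow*, is the map from which fields of extremals and shooting functions are built.

Passing through a regular simple switch costs no smoothness, by the implicit function theorem [1]. For a double switch, Poggiolini and Spadini [10] construct the flow and prove that it is Lipschitz and piecewise $C^1$; see also [9, 11]. They observe that the problem obtained by moving the switching times is twice differentiable at the reference point if and only if the adjoint covector annihilates the bracket of the two switching fields. Sarychev [13] had assumed this condition. Piecewise differentiability holds for a wide class of discontinuous vector fields [4], and Pace and Burden [8] show that a decoupling assumption gives a $C^1$ flow through simultaneous mechanical impacts.

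These results reach the first derivative of the flow. Here we ask what happens beyond it. *How many derivatives can the flow have across a double switch without being smooth, and for which systems is it smooth?*

We assume the strong Legendre condition and the independence of the two switching fields. The answer then depends on one number, the order to which small quadrilaterals made of the four bang arcs close up. If finite, this order is at most $Cn$, and it can equal $2n$. It is infinite exactly when the system is the trace, on a hypersurface, of two single-input systems that commute up to reparametrization. Exactly commuting control systems are studied in [7, 12]. All our statements concern regularity on a neighborhood of the reference covector. We do not compute $C$.

Section 2 contains the assumptions and the three theorems. Section 3 relates the flow to the closing order. Section 4 constructs the second clock, and Section 5 proves the linear bound. Section 6 completes the proofs with two examples. The Appendix collects two lemmas on orders of vanishing.

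## 2. The result

### 2.1. Notation and regularity

All constructions are local, and all data are analytic. We write $[f,g]=Dg\,f-Df\,g$, and $F(\ell)=\langle\ell,f\rangle$ for the Hamiltonian of a vector field $f$.

Let $u_1,u_2$ switch from $-1$ to $+1$ at the covector $\hat\ell\in T^*_{\hat x}M$, and move the origin of time to this instant. The other switching functions are taken to be nonzero at $\hat\ell$, so the other controls are locally constant and we absorb them into $f_0$. For signs $i,j=\pm$, identified with $\pm1$, put
$$k_{ij}=f_0+if_1+jf_2 .$$

**Assumption 1** (the strong bang-bang Legendre condition of [10]). For $\nu=1,2$,
$$F_\nu(\hat\ell)=0,\qquad \langle\hat\ell,[k_{--},f_\nu](\hat x)\rangle>0,\qquad \langle\hat\ell,[k_{++},f_\nu](\hat x)\rangle>0 .$$

**Assumption 2.** The vectors $f_1(\hat x)$ and $f_2(\hat x)$ are linearly independent.

Together they force $n\ge3$. Let $\mathcal H_t$ be the flow of $F_0+|F_1|+|F_2|$. The *transition map* is the germ at $\hat\ell$ of
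$$\mathcal T=\exp(-\varepsilon\vec K_{++})\circ\mathcal H_{2\varepsilon}\circ\exp(-\varepsilon\vec K_{--}),$$
which does not depend on the small number $\varepsilon>0$. If the extremal satisfies the regularity assumptions of [10] and its other switches are simple, the flow from initial to final time is $\mathcal T$ composed with analytic diffeomorphisms. It therefore has the same regularity as $\mathcal T$.

We recall the description of $\mathcal T$ from [10, Section 4]. Let $\tau_\nu(\ell)$ be the small zero of $t\mapsto F_\nu(\exp t\vec K_{--}(\ell))$. On $\{\tau_1\le\tau_2\}$ the map $\mathcal T$ equals
$$\mathcal T_1(\ell)=\exp(-t_2\vec K_{++})\circ\exp\big((t_2-t_1)\vec K_{+-}\big)\circ\exp(t_1\vec K_{--})(\ell),$$
where $t_\nu$ is determined by $F_\nu=0$ at the corresponding corner. On $\{\tau_2\le\tau_1\}$ it equals the map $\mathcal T_2$ obtained by exchanging the two controls. By Assumption 1, both $\mathcal T_\nu$ are analytic on a full neighborhood of $\hat\ell$.

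### 2.2. The closing order

Write $\mathbf t=(t_1,t_2)$ and $s=t_2-t_1$, and call $\{s=0\}$ the *diagonal*. The two orders of switching give two maps, defined near $(0,\hat x)$ for either sign of $s$:
$$
\begin{aligned}
S_1(t_1,t_2,x)&=\exp(-t_2k_{++})\circ\exp(sk_{+-})\circ\exp(t_1k_{--})(x),\\
S_2(t_1,t_2,x)&=\exp(-t_1k_{++})\circ\exp(-sk_{-+})\circ\exp(t_2k_{--})(x).
\end{aligned}
$$
On the diagonal they coincide, and
$$\partial_{t_\nu}S_1=\partial_{t_\nu}S_2=-2\exp(-t_1k_{++})_*f_\nu .\tag{2.1}$$
Hence $S_1-S_2=O(s^2)$. We try to improve the match by adjusting the second switching time of each path.

**Definition.** The *closing order* $r\in\{2,3,\dots,\infty\}$ is the supremum of the integers $a$ for which there are analytic functions $\vartheta_\nu(\mathbf t,x)$, equal to $t_\nu$ on the diagonal, such that
$$\Delta:=S_1(t_1,\vartheta_2,x)-S_2(\vartheta_1,t_2,x)=O(s^a).$$

One choice of $\vartheta$ is always optimal. Take coordinates in which the first two components of $f_1(\hat x),f_2(\hat x)$ form an invertible matrix. By (2.1) and the implicit function theorem, a unique $\vartheta$ annihilates the first two components of $\Delta$. Any choice giving $\Delta=O(s^a)$ differs from it by $O(s^a)$, so this $\vartheta$ also gives $\Delta=O(s^a)$. In particular $\vartheta_\nu=t_\nu+O(s^2)$.

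We fix this choice and put $\tilde S_1=S_1(t_1,\vartheta_2,x)$ and $\tilde S_2=S_2(\vartheta_1,t_2,x)$. If $r=\infty$, then $\tilde S_1=\tilde S_2$. Otherwise
$$\tilde S_1-\tilde S_2=s^rR,\qquad R^1=R^2=0,\qquad R\not\equiv0\text{ on the diagonal}.\tag{2.2}$$
By analyticity, $r$ can be computed near any nearby point of the diagonal.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $r=\infty$, then $\mathcal T$ is analytic near $\hat\ell$. If $r<\infty$, then $\mathcal T$ is $C^{r-2}$ near $\hat\ell$, with Lipschitz derivatives of that order, and it is not $C^{r-1}$ on any neighborhood of $\hat\ell$.*

**Theorem 2.** *There is an absolute integer constant $C$ such that, under Assumptions 1 and 2, either $r\le Cn$ or $r=\infty$. Thus $\mathcal T$ is analytic as soon as it is $C^{Cn}$ near $\hat\ell$. For each $n\ge3$ there is a system satisfying both assumptions with $r=2n$.*

To describe the case $r=\infty$, let $N=\mathbb R\times M$ and $X_{ij}=\partial_t+k_{ij}$.

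**Definition.** A *two-clock system* consists of a manifold $Z$, a hypersurface $Z_0$, and four vector fields $Y_1^\pm,Y_2^\pm$ transversal to $Z_0$, such that each pair $Y_1^i,Y_2^j$ spans an integrable field of planes. These planes cut four line fields on $Z_0$.

The two-clock system *covers* the control system at a point of $N$ if there is a submersion $\phi$ from $Z_0$ onto a neighborhood of that point whose differential maps the line of index $(i,j)$ onto $\mathbb RX_{ij}$. It is an *extension* if $\phi$ is a diffeomorphism.

The control system is *decoupled* if it is covered at $(0,\hat x)$ by a two-clock system in which $Z=Z_1\times Z_2$ and $Y_\nu^\pm$ are vector fields on $Z_\nu$.

This notion of decoupling allows any finite number of extra state variables and any synchronization $Z_0$. A linear system $\dot x=Ax+u_1b_1+u_2b_2$ is decoupled: take $Y_\nu^\pm=\partial_{t_\nu}+Ax_\nu\pm b_\nu$, $Z_0=\{t_1=t_2\}$ and $\phi=(t_1,x_1+x_2)$.

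**Theorem 3.** *Under Assumptions 1 and 2, $\mathcal T$ is analytic if and only if the system has a two-clock extension at $(0,\hat x)$. The extension is unique up to local diffeomorphisms and rescaling of its four fields. Every decoupled system satisfying the assumptions has one. For each $n\ge5$ there is a system satisfying both assumptions for which $\mathcal T$ is analytic and which is not decoupled.*

## 3. The maximized flow

We prove Theorem 1 by comparing generating functions of $\mathcal T_1$ and $\mathcal T_2$. Center the coordinates at $\hat x$, so that $\hat\ell=(\hat p,0)$. For $\theta\in[0,1]$ put
$$S^\theta=\tilde S_2+\theta(\tilde S_1-\tilde S_2),\qquad G^\theta(\mathbf t,x,q)=\langle q,S^\theta\rangle+\tfrac\kappa2|S^\theta|^2 .$$
By (2.1), $\mathbf t=0$ is a critical point of $G^\theta(\cdot,0,\hat p)$. The Hessian there is a matrix independent of $\kappa$ plus $4\kappa$ times the Gram matrix of $f_1(\hat x),f_2(\hat x)$. Fix $\kappa$ so large that it is positive definite for all $\theta$. For $(x,q)$ near $(0,\hat p)$ we obtain an analytic critical point $\mathbf t^\theta(x,q)$, with critical value $W^\theta(x,q)$.

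*Step 1: the functions $W^1,W^0$ generate $\mathcal T_1,\mathcal T_2$.* For each $x$, the substitution $\mathbf t\mapsto(t_1,\vartheta_2)$ is a local diffeomorphism. Hence $W^1$ is also the critical value of $\langle q,S_1\rangle+\frac\kappa2|S_1|^2$. At the critical point of this function set
$$y=S_1(\mathbf t,x),\qquad p'=q+\kappa y,\qquad p=p'\,\partial_xS_1 .$$
Then $p=\partial_xW^1$ and $y=\partial_qW^1$.

The cotangent lift of $S_1(\mathbf t,\cdot)$ is the composition of the three Hamiltonian flows in $\mathcal T_1$, and it sends $(p,x)$ to $(p',y)$. Moreover, $\langle p',\partial_{t_\nu}S_1\rangle$ is the value of $-2F_\nu$ at the corner of time $t_\nu$. The critical point equations are therefore the switching conditions.

Thus, in the coordinates $(x,q,p,y)$ of $T^*M\times T^*M$, the graph of $\mathcal T_1$ is $\{(p,y)=dW^1(x,q)\}$. In the same way the graph of $\mathcal T_2$ is $\{(p,y)=dW^0(x,q)\}$. If $r=\infty$, then $W^1=W^0$, so $\mathcal T=\mathcal T_1=\mathcal T_2$ is analytic.

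*Step 2: the order of $W^1-W^0$.* Let $r<\infty$ and $s^\theta=t_2^\theta-t_1^\theta$. The derivative
$$\partial_q\mathbf t^\theta=-(\partial^2_{\mathbf t}G^\theta)^{-1}(\partial_{\mathbf t}S^\theta)^{\mathsf T}$$
has rank two, so $s^\theta$ is a submersion. Since $G^\theta-G^0=O(s^2)$, a point of the diagonal that is critical for one $\theta$ is critical for all. Hence the functions $s^\theta$ vanish on one and the same hypersurface $\Sigma$, which corresponds to $\{\tau_1=\tau_2\}$. The ratios $s^\theta/s^1$ are analytic and nonzero, and they are positive by continuity in $\theta$.

Differentiating the critical value in $\theta$ gives
$$W^1-W^0=\int_0^1(s^\theta)^r\,\langle q+\kappa S^\theta,R\rangle\big|_{\mathbf t=\mathbf t^\theta}\,d\theta=(s^1)^r\,w ,$$
where $w$ is analytic and, on $\Sigma$, is a positive multiple of $\langle p',R\rangle$.

As $(x,q)$ runs through $\Sigma$, the point $(\mathbf t,x)$ runs through the diagonal, and $p'$ runs through all covectors near $\hat p$ that annihilate $\partial_{t_1}S_1$ and $\partial_{t_2}S_1$. By (2.2), $R$ is not a combination of these two vectors wherever it is nonzero. So $w$ does not vanish identically on $\Sigma$, and $dW^1-dW^0$ vanishes along $\Sigma$ to order exactly $r-1$.

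*Step 3: conclusion.* The components of $(p',y)-\mathcal T_2(p,x)$ and those of $(p,y)-dW^0(x,q)$ generate the same ideal, that of the graph of $\mathcal T_2$. Restricting them to the graph of $\mathcal T_1$, we see that $\mathcal T_1-\mathcal T_2$ vanishes to order exactly $r-1$ along the hypersurface $\{\tau_1=\tau_2\}$. This hypersurface separates the two pieces of $\mathcal T$, because $d\tau_1,d\tau_2$ are nonzero multiples of the independent forms $dF_1,dF_2$ at $\hat\ell$. The derivatives of $\mathcal T$ up to order $r-2$ therefore match, while some derivative of order $r-1$ jumps at points arbitrarily close to $\hat\ell$. This proves Theorem 1. ∎

## 4. The space of quadrilaterals

Straighten $X_{--}$ by giving the point $(t,\exp tk_{--}(x))$ of $N$ the coordinates $(t,x)$. If $P(t,\cdot)$ and $Q(t,\cdot)$ are the pull-backs of $2f_1$ and $2f_2$ by $\exp tk_{--}$, then
$$X_{--}=\partial_t,\quad X_{+-}=\partial_t+P,\quad X_{-+}=\partial_t+Q,\quad X_{++}=\partial_t+P+Q .\tag{4.1}$$
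A prime on $P$ or $Q$ denotes the time derivative. Since $P'=2[k_{--},f_1]$ and $Q'=2[k_{--},f_2]$ at $t=0$, the assumptions imply that both triples $P,Q,P'$ and $P,Q,Q'$ are linearly independent near $(0,\hat x)$.

Let $\tilde N$ be the space of the variables $(t_1,t_2,x)$, and identify its diagonal with $N$. Write $\partial_\nu=\partial_{t_\nu}$. **On $\tilde N$, the field $P$ and its derivatives are evaluated at $(t_1,x)$, while $Q$ and its derivatives are evaluated at $(t_2,x)$.**

Each point of $\tilde N$ determines four *vertices* in $N$:

- $v_2^-=(t_1,x)$ and $v_1^-=(t_2,x)$;
- $v_1^+$, the point at time $\vartheta_2$ on the $X_{+-}$-curve through $v_2^-$;
- $v_2^+$, the point at time $\vartheta_1$ on the $X_{-+}$-curve through $v_1^-$.

The $X_{++}$-curve through $v_\nu^+$ meets $\{t=0\}$ at $\tilde S_\nu$. Hence the quadrilateral closes exactly when $\tilde S_1=\tilde S_2$.

Each map $v_\nu^\pm:\tilde N\to N$ is the identity on the diagonal. The kernel of its differential is spanned by $L_\nu^\pm$, where
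$$L_1^-=\partial_1,\quad L_2^-=\partial_2,\quad L_1^+=\partial_1+P+\alpha\partial_2,\quad L_2^+=\partial_2+Q+\beta\partial_1,\tag{4.2}$$
and $\alpha,\beta$ are determined by $L_1^+\vartheta_2=L_2^+\vartheta_1=0$. Indeed, $\partial_1+P$ and $\partial_2$ do not change the $X_{+-}$-curve through $v_2^-$, and the other case is symmetric. Since $\vartheta_\nu=t_\nu+O(s^2)$, both $\alpha$ and $\beta$ vanish on the diagonal.

Write $[L_1^+,L_2^+]=\mu L_1^++\eta L_2^++E$, where $E$ has no components along $\partial_1,\partial_2$. Comparing components gives
$$L_1^+\beta=\mu+\eta\beta,\qquad -L_2^+\alpha=\eta+\mu\alpha,\tag{4.3}$$
$$E=[P,Q]+\alpha Q'-\beta P'-\mu P-\eta Q .\tag{4.4}$$

**Lemma 4.1.** *(a) We have $E=O(s^{r-2})$, and $E=0$ if $r=\infty$.*

*(b) Let $\alpha,\beta,\mu,\eta$ be any analytic functions near a point of the diagonal that satisfy (4.3), make (4.4) vanish, and have $\alpha=\beta=0$ on the diagonal. Then (4.2) is a two-clock extension at that point.*

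*Proof.* (a) Since $\tilde S_\nu$ is a function of $v_\nu^+$, we have $L_\nu^+\tilde S_\nu=0$. Therefore $L_2^+\tilde S_1=O(s^{r-1})$, and
$$E\tilde S_1=L_1^+L_2^+\tilde S_1-\eta L_2^+\tilde S_1=O(s^{r-2}).$$
The claim follows because $\partial_x\tilde S_1$ is invertible.

(b) The pair $L_1^+,L_2^+$ is involutive by hypothesis. The other three planes are spanned by the commuting pairs $(\partial_1,\partial_2)$, $(\partial_1+P,\partial_2)$ and $(\partial_1,\partial_2+Q)$. On the diagonal the four fields are transversal to it, and $L_1^i+L_2^j=X_{ij}$. ∎

**Lemma 4.2.** *Suppose that a two-clock system covers the control system at a point close to $(0,\hat x)$. Then $r=\infty$, and $\phi$ extends to a submersion $\Phi:Z\to\tilde N$ that sends each $Y_\nu^\pm$ to a nonzero multiple of $L_\nu^\pm$.*

*Proof.* Let $q_\nu^\pm:Z\to N$ be the projection onto $Z_0$ along $Y_\nu^\pm$, followed by $\phi$. The projections of a point $z$ along $Y_1^i$ and $Y_2^j$ lie on one integral surface. Hence $q_1^i(z)$ and $q_2^j(z)$ lie on one $X_{ij}$-curve. In particular $q_2^-(z)=(t_1,x)$ and $q_1^-(z)=(t_2,x)$ have the same $x$, and we put $\Phi(z)=(t_1,t_2,x)$.

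On $Z_0$ we have $\Phi=\phi$. Along $Y_1^-$ the map $q_1^-$ is constant. At a point of $Z_0$, the projection of $Y_1^-$ along $Y_2^-$ is a nonzero vector of the line of index $(-,-)$, so $dq_2^-(Y_1^-)$ is a nonzero multiple of $X_{--}$. Thus $s\circ\Phi$ vanishes on $Z_0$ with nonzero differential, and $\Phi$ is a submersion.

The four points $q_\nu^\pm(z)$ form a closed quadrilateral, so the times of $q_2^+(z)$ and $q_1^+(z)$ solve $\Delta=0$ at $\Phi(z)$. By uniqueness in the implicit function theorem they are $\vartheta_1$ and $\vartheta_2$. It follows that $\tilde S_1=\tilde S_2$ on an open set, so $r=\infty$, and that $q_\nu^\pm=v_\nu^\pm\circ\Phi$.

Consequently $d\Phi(Y_\nu^\pm)\in\ker dv_\nu^\pm=\mathbb RL_\nu^\pm$. This vector is nonzero because $Y_\nu^\pm(s\circ\Phi)\ne0$. ∎

The two lemmas and Theorem 1 prove Theorem 3, apart from the example. For uniqueness, note that $\Phi$ is a local diffeomorphism when $\phi$ is.

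## 5. The bound on the closing order

We now prove that $r>Cn$ implies $r=\infty$ when the absolute constant $C$ is large enough. The reason is that $P$ and $Q$ depend on different times, and a short sum of products of functions of different times cannot vanish to high order on the diagonal.

We work on $I\times I\times U\subset\tilde N$, with $I$ a small interval and $U$ a small ball. For a meromorphic function $\varphi$, let $\operatorname{ord}\varphi$ be its order along the diagonal. It does not change if $U$ is replaced by any smaller ball, and differentiation lowers it by at most one. The *rank* of an analytic function is the least number of terms in a representation $\sum_l a_l(t_1,x)\,b_l(t_2,x)$ with analytic $a_l,b_l$.

The letter $c$ denotes absolute constants, which may change from line to line. A meromorphic function is *of class $\mathcal B$* if it is a quotient of two functions of rank at most $c$. It is *of class $\mathcal L$* if it has a numerator of rank at most $cn$ and a denominator of rank at most $c$. We use the following rules a number of times that depends neither on $n$ nor on the system, so the constants stay absolute.

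1. The class $\mathcal B$ is stable under the field operations. The class $\mathcal L$ is stable under sums and under multiplication by $\mathcal B$.
2. Both classes are stable under $\partial_1$, $\partial_2$, and differentiation along a vector field $e(x)$.
3. The components of a bracket $[A(t_1,\cdot),B(t_2,\cdot)]$ have rank at most $2n$.
4. A nonzero function has $|\operatorname{ord}|\le c$ if it is of class $\mathcal B$, and $\operatorname{ord}\le cn$ if it is of class $\mathcal L$.

The first three hold because rank is subadditive and submultiplicative, and at most doubles under the listed derivatives. The fourth follows from Lemma 7.1.

Suppose that $Cn<r<\infty$, and put $\Omega=P\wedge P'\wedge Q\wedge Q'$.

### 5.1. The case $\Omega\not\equiv0$

*Step 1: an exact solution of $E=0$.* Choose a $4\times4$ minor of $(P,P',Q,Q')$ that is not identically zero. Let $\bar\alpha,\bar\beta,\bar\mu,\bar\eta$ be the meromorphic functions that annihilate the corresponding four components of (4.4). By Cramer's rule they are combinations of four components of $[P,Q]$ with coefficients of class $\mathcal B$. Hence they are of class $\mathcal L$.

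The differences $\bar\alpha-\alpha,\dots,\bar\eta-\eta$ are combinations of four components of $E$ with coefficients of class $\mathcal B$. By Lemma 4.1 their order is at least $r-c$. So the barred functions have nonnegative order, $\bar\alpha$ and $\bar\beta$ have positive order, and together they satisfy (4.3) and $E=0$ up to errors of order at least $r-c$.

The components of the error in $E=0$ are of class $\mathcal L$, so they vanish by rule 4. Dropping the bars for the rest of this subsection, we have exactly
$$\mathcal DQ=\beta P'+\mu P,\qquad\text{where}\quad \mathcal D=\operatorname{ad}P+\alpha\partial_2-\eta .\tag{5.1}$$

On functions put $\mathcal D\varphi=P\varphi+\alpha\partial_2\varphi-\eta\varphi$. The error in the first equation of (4.3) is then $\partial_1\beta-\mu+\mathcal D\beta$. Counting ranks directly would give a bound of order $n^2$. We claim that in fact **$\mathcal D\beta$ is of class $\mathcal L$.**

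*Step 2: the claim when $P''\wedge\Omega\not\equiv0$.* Let $\mathcal D'=\operatorname{ad}P'+(\partial_1\alpha)\partial_2-\partial_1\eta$. Differentiating (5.1) in $t_1$ gives
$$\mathcal D'Q=\beta P''+(\partial_1\beta+\mu)P'+(\partial_1\mu)P .$$
Since $P$ does not depend on $t_2$, the Jacobi identity gives
$$\mathcal D\mathcal D'-\mathcal D'\mathcal D=\operatorname{ad}[P,P']+a\,\partial_2+b$$
for some functions $a,b$. Also, for a vector field $A(t_1,x)$ we have $\mathcal D(\varphi A)=(\mathcal D\varphi)A+\varphi[P,A]$, and similarly for $\mathcal D'$. Applying the commutator to $Q$, we find, modulo $P,P',Q,Q'$,
$$(\mathcal D\beta)\,P''\equiv\big[[P,P'],Q\big]-\beta\,[P,P'']-(\partial_1\beta+2\mu)\,[P,P'] .$$
The fields $[P,P']$ and $[P,P'']$ depend only on $(t_1,x)$, so the components of the right side are of class $\mathcal L$. Take the wedge product with $\Omega$ and divide by a nonzero component of $P''\wedge\Omega$, which is of class $\mathcal B$. The claim follows.

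*Step 3: the claim when $P''\wedge\Omega\equiv0$.* We use the Wronskian criterion: an analytic curve $\gamma$ with $\gamma\wedge\gamma'\wedge\dots\wedge\gamma^{(a)}\equiv0$ spans a space of dimension at most $a$.

Let $V_P(x)$ and $V_Q(x)$ be the spans of the curves $P(\cdot,x)$ and $Q(\cdot,x)$. Pass to a smaller ball on which they have constant dimensions and analytic frames. The criterion, applied modulo $Q(t_2,x)$ and $Q'(t_2,x)$, gives
$$\dim\big(V_P+\operatorname{span}(Q,Q')\big)\le4\qquad\text{for every }t_2 .\tag{5.2}$$
Thus $P=\sum_l p_l(t_1,x)\,e_l(x)$ with at most four terms, where the $e_l$ form a frame of $V_P$. By rule 2, $P\beta$ is of class $\mathcal L$. It remains to show that $\alpha$ and $\eta$ are of class $\mathcal B$. In
$$[P,Q]=\sum_l p_l\,[e_l,Q]-\sum_l (Qp_l)\,e_l$$
the components of the first sum have rank at most four.

If $\dim V_P=2$, the second sum is a combination of $P$ and $P'$, so it does not enter Cramer's formulas for $\alpha$ and $\eta$. If $\dim V_P\ge3$, then (5.2) shows that $Q\wedge Q'\equiv0$ modulo $V_P$. Hence $\dim V_Q\le5$, and each $Qp_l$ has rank at most five. In both cases $\alpha$ and $\eta$ are of class $\mathcal B$, which proves the claim.

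*Step 4: conclusion.* By the claim and rule 4, the first equation of (4.3) holds exactly. So does the second, by the symmetry
$$(t_1,P,\alpha,\mu)\longleftrightarrow(t_2,Q,\beta,-\eta).$$
Near a generic point of the diagonal our four functions are analytic, and $\alpha=\beta=0$ on the diagonal. Lemmas 4.1(b) and 4.2 give $r=\infty$, a contradiction.

### 5.2. The case $\Omega\equiv0$

Modulo $Q(0,x)$ and $Q'(0,x)$ we have $P\wedge P'\equiv0$. By the Wronskian criterion, the curve $P(\cdot,x)$ lies in the three-dimensional space
$$\Pi(x)=\operatorname{span}(P,Q,Q')(0,x).$$
By symmetry, $Q(\cdot,x)$ lies in $\operatorname{span}(P,Q,P')(0,x)$. This space is three-dimensional and contained in $\Pi(x)$, so it equals $\Pi(x)$.

If a one-form $\psi(x)$ annihilates $\Pi$, then $\langle\psi,[P,Q]\rangle=\langle\psi,E\rangle$. This function has rank at most $2n$ and order at least $r-2$, so it vanishes. Differentiating in $t_1$ and $t_2$, we see that $[P,Q]$, $[P',Q]$ and $[P,Q']$ lie in $\Pi$. At $\mathbf t=0$ the bivectors $P\wedge Q$, $P'\wedge Q$ and $P\wedge Q'$ span $\Lambda^2\Pi$. Hence $\Pi$ is integrable.

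The fields (4.1) thus restrict to each three-dimensional leaf of $\Pi$, with closing order at least $r$. By Lemma 7.2 the closing order is infinite on each leaf when $C$ is large. So $\tilde S_1=\tilde S_2$, again a contradiction. This proves the upper bound in Theorem 2. ∎

## 6. Two examples

### 6.1. A switch of order $2n$: end of the proof of Theorem 2

Let $d=n-1\ge2$ and consider
$$\dot y_1=u_1+u_2,\qquad \dot y_l=y_{l-1}\quad(2\le l\le d),\qquad \dot z=\tfrac12y_d^2+(u_1-u_2)\,y_2 .$$
Take $\hat x$ with $y_2=1$, and $\hat\ell=-dy_2$. The fields $f_{1,2}=\partial_{y_1}\pm y_2\partial_z$ are independent, commute, and are annihilated by $\hat\ell$. Also $\langle\hat\ell,[f_0,f_\nu]\rangle=1$. Both assumptions hold.

The switch of $u_\nu$ adds $2(t-t_\nu)^l/l!$ to $y_l(t)$. So $S_1$ and $S_2$ have the same $y$-components, and the difference of their $z$-components is
$$
\int_{t_1}^{t_2}\big(\dot z_{+-}+\dot z_{-+}-\dot z_{--}-\dot z_{++}\big)\,dt
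=-\int_{t_1}^{t_2}\Big(\frac{4(t-t_1)^d(t-t_2)^d}{(d!)^2}+2(t-t_2)^2-2(t-t_1)^2\Big)dt .
$$
The last two terms cancel on integration, leaving
$$S_1-S_2=\frac{4(-1)^{n}}{(2n-1)!}\,s^{2n-1}\,\partial_z .\tag{6.1}$$

By (2.1), $\partial_2S_1-\partial_1S_2$ is a nonzero multiple of $\partial_z$ on the diagonal. The choice $\vartheta_\nu=t_\nu+\gamma s^{2n-1}$, with a suitable analytic function $\gamma$, therefore gives $\Delta=O(s^{2n})$. Hence $r\ge2n$.

Suppose that $\Delta=O(s^{2n+1})$ for some $\vartheta_\nu=t_\nu+\delta_\nu$. The components of $\Delta$ along $y_1$ and $y_2$ are
$$2(\delta_1-\delta_2)\qquad\text{and}\qquad \delta_2(2t_2+\delta_2)-\delta_1(2t_1+\delta_1)=2s\,\delta_1+O(\delta_1-\delta_2).$$
They force $\delta_\nu=O(s^{2n})$. Then $S_1-S_2=O(s^{2n})$, contradicting (6.1). So $r=2n$. ∎

### 6.2. An analytic flow without decoupling: end of the proof of Theorem 3

For flows of rigid rotations, a family of closed quadrilaterals is a movable four-bar linkage. The system below was suggested by Bennett's linkage [2]. The distinction between extensions and products is modeled on that between irreducible and reducible lattices in products of trees [3].

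Let $n\ge5$, and let $\omega_1,\dots,\omega_n$ be distinct positive numbers. On $\mathbb R^n$ put
$$g_0=\sum_l(\omega_l+\omega_l^{-1})\cos x_l\,\partial_{x_l},\qquad g_1=\sum_l\omega_l\,\partial_{x_l},\qquad g_2=\sum_l\omega_l^{-1}\partial_{x_l}.$$
At $(\pi/2,\dots,\pi/2)$ the vectors $g_1,g_2,[g_0,g_1],[g_0,g_2]$ have components $\omega_l$, $\omega_l^{-1}$, $\omega_l^2+1$ and $1+\omega_l^{-2}$. They are independent, since a nonzero polynomial of degree at most four has at most four roots. At the same point $g_0$ vanishes with invertible differential. So all five vectors are independent at some nearby point $\hat x$.

Choose a constant covector $\psi$ that annihilates $g_1,g_2$ and for which $\rho=\langle\psi,g_0\rangle$ is positive at $\hat x$. Our system is given by $f_\nu=g_\nu/\rho$ for $\nu=0,1,2$, that is,
$$\rho(x)\,\dot x_l=\omega_l(\cos x_l+u_1)+\omega_l^{-1}(\cos x_l+u_2).$$
Both assumptions hold for any $\hat\ell$ that annihilates $g_0,g_1,g_2$ at $\hat x$ and equals $1$ on $[g_0,g_1]$ and $[g_0,g_2]$.

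*The extension.* Put
$$a_i=\sum_l\omega_l(\cos x_l+i)\,\partial_{x_l},\qquad b_j=\sum_l\omega_l^{-1}(\cos x_l+j)\,\partial_{x_l},\qquad h=\sum_l\sin x_l\,\partial_{x_l}.$$
Direct computation gives
$$[a_i,b_j]=(j-i)h,\qquad [h,a_i]=-i\,a_i,\qquad [h,b_j]=-j\,b_j .$$
In the coordinates $(t-\langle\psi,x\rangle,\,x)$ on $N$ we have $X_{ij}=(a_i+b_j)/\rho$. On $Z=N\times\mathbb R_w$, with $Z_0=\{w=0\}$, define
$$Y_1^i=(1+w^2)\partial_w+a_i+iw\,h,\qquad Y_2^j=-(1+w^2)\partial_w+b_j-jw\,h .$$
Their bracket is $(i-j)w^2h-ijw(a_i+b_j)$, so
$$[Y_1^i,Y_2^j]=-ijw\,(Y_1^i+Y_2^j),\qquad Y_1^iw=-Y_2^jw=1+w^2 .\tag{6.2}$$
Since $Y_1^i+Y_2^j=a_i+b_j\neq0$ on $Z_0$, this is a two-clock extension. Hence $\mathcal T$ is analytic.

*The system is not decoupled.* Suppose that it is. Lemma 4.2, applied to the product and to $Z$, gives a submersion $Z_1\times Z_2\to Z$ that respects the four line fields. Rescale the fields on the product so that they project exactly to the $Y_\nu^\pm$, and keep the names $Y_\nu^\pm$ and $w$ for the lifts.

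The field $Y_\nu^\pm$ is tangent to the factor $Z_\nu$. Also $[Y_1^i,Y_2^j]$ is a combination of $Y_1^i$ and $Y_2^j$, whose coefficients can be read off in $Z$. So (6.2) holds on the product. On $Z_1\times Z_2\times\mathbb R_y$ put
$$J=\partial_y,\qquad A_i=e^{iy}(Y_1^i+iwJ),\qquad B_j=e^{jy}(Y_2^j-jwJ),$$
where $i,j=\pm1$ as before. From (6.2) we obtain
$$[A_i,B_j]=(i-j)J,\qquad [J,A_i]=iA_i,\qquad [J,B_j]=jB_j .\tag{6.3}$$

Let $\mathfrak g$ be the abstract Lie algebra with these generators and relations, which are of Kac–Moody type [5]. Grade it by $\deg A_i=1$, $\deg J=0$ and $\deg B_j=-1$. By (6.3) and induction on the length of brackets, $\mathfrak g$ is spanned by $J$, the subalgebra generated by $A_\pm$, and the subalgebra generated by $B_\pm$. Thus $\mathfrak g_1=\operatorname{span}(A_+,A_-)$, and elements of degree at most $0$ act by fields tangent to $Z_2\times\mathbb R$.

Identifying $A_i$ with $B_i$ maps $\mathfrak g$ onto $\mathfrak{sl}_2$. This map is injective on $\mathfrak g_1$. It sends $\mathfrak g_a$ onto $\operatorname{span}(A_+,A_-)$ for odd $a$, and onto $\mathbb RJ$ for even $a$. Therefore, for each even $a>0$, there are $\xi_+\in\mathfrak g_{a+1}$ and $\xi_-\in\mathfrak g_{-a}$ with
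$$[\xi_-,\xi_+]=A_+ .$$

Fix a point $o$ of $Z_1\times Z_2\times\mathbb R$. The values at $o$ of the elements of degree at most $b$, for $b\in\mathbb Z$, form an increasing chain of subspaces of a finite-dimensional space. This chain jumps only finitely often. So, for large $a$, we can add terms of lower degree to $\xi_+$ and to $\xi_-$ and obtain two fields that vanish at $o$.

Their bracket also vanishes at $o$. It equals $A_+$ plus terms of degree at most $0$, so $A_+(o)$ is tangent to $Z_2\times\mathbb R$. This is false, because $Y_1^+$ is a nonzero field tangent to $Z_1$. ∎

## 7. Appendix: orders of vanishing along the diagonal

**Lemma 7.1.** *A nonzero analytic function $\varphi(t_1,t_2,x)$ of finite rank has order strictly less than its rank.*

*Proof.* Write $\varphi=s^a\chi$, and choose a point of the diagonal where $\chi\ne0$. At this point the matrix $(\partial_1^l\partial_2^{l'}\varphi)_{0\le l,l'\le a}$ has zero entries for $l+l'<a$, and entries $\pm a!\,\chi$ for $l+l'=a$. Its rank is therefore $a+1$. Each product of a function of $(t_1,x)$ and a function of $(t_2,x)$ contributes a matrix of rank at most one. ∎

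The closing order makes sense for any fields of the form (4.1) with $P,Q$ analytic and independent. The next lemma uses the Ritt–Raudenbush basis theorem [6, Chapter III]: in a ring of differential polynomials over $\mathbb Q$, with finitely many indeterminates and finitely many commuting derivations, every ascending chain of radical differential ideals is stationary.

**Lemma 7.2.** *There is an absolute constant $r_0$ such that, for independent analytic time-dependent fields $P,Q$ in $\mathbb R^3$, the closing order of (4.1) is either less than $r_0$ or infinite.*

*Proof.* Permute the coordinates so that $\delta=P^1Q^2-P^2Q^1\ne0$. In defining $\Delta$, compare the two $X_{++}$-curves at time $t_1$ instead of time $0$. This applies one diffeomorphism to both terms, so it does not change the order.

Now $\Delta$ is a power series in $s$, $\vartheta_1-t_1$ and $\vartheta_2-t_2$. Its coefficients are universal polynomials over $\mathbb Q$ in the partial derivatives of $P$ and $Q$, both taken here at $(t_1,x)$. Its linear part is $(\vartheta_1-t_1)P-(\vartheta_2-t_2)Q$. Solve the first two components for $\vartheta$ and substitute into the third. The result has the form
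$$\sum_a\delta^{-b_a}D_a\,s^a ,$$
with universal differential polynomials $D_a$ and integers $b_a$. The closing order is the first $a$ for which $D_a(P,Q)\not\equiv0$.

By the basis theorem there is $r_0$ such that a power of each $D_a$ lies in the differential ideal generated by $D_0,\dots,D_{r_0-1}$. If these vanish identically for a given pair $P,Q$, then so do all the others. ∎
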